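# A Worst-Case Fourth-Root Law for Fleet Size versus Waiting Time on Lines with Comparable Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract**

A line plan needs at least as many vehicles as are driving on average, and the timetable determines how many spare vehicles must be added. We determine the worst-case trade-off between this number and the waiting time of passengers at their origin. The network is arbitrary, trip times are fixed, departure times are continuous, and there is no deadheading and no safety constraint. Suppose that the frequencies are at most $F$ and lie within a fixed factor $\rho\ge2$ of each other, and that the mean wait may exceed that of evenly spaced departures by a fraction $\eta\le1$. Then the worst-case number of spare vehicles per terminal is $\Theta(\min\{\sqrt F,\eta^{-1/4}\})$. The upper bound is constructive and does not depend on the number of lines. For evenly spaced departures, the order $\sqrt F$ holds without any restriction on $\rho$, and it is also the limit of efficient computation. For every $F\ge5$, it is NP-hard to distinguish line plans that need no spare vehicles from those that need order $\sqrt F$ per terminal.

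## 1 Introduction

Passengers wait least when the departures of a line are evenly spaced. Operators need the fewest vehicles when every arriving vehicle can leave again at once, on any line. If lines with different frequencies share a terminal, these wishes conflict, because arrivals and departures drift in and out of step.

As an illustration, consider two lines from a common hub to different outer stations. Line A runs twice per hour with a round trip of 36 minutes, and line B runs three times per hour with a round trip of 46 minutes. Every evenly spaced timetable needs five vehicles. If A leaves the hub at xx:00 and xx:30, and B at xx:06, xx:25 and xx:44, four suffice. The mean wait for B rises by three seconds.

For a given periodic timetable, the minimum fleet is well understood (Borndörfer, Karbstein, Liebchen, & Lindner, 2018; Orlin, 1982; Van Lieshout & Van Rossum, 2025). Much less is known when the timetable can be chosen. Van Lieshout (2021) studies the integration of vehicle circulations into the Periodic Event Scheduling Problem, and finds experimentally that very small increases in travel time buy substantial reductions in fleet size. Desfontaines and Desaulniers (2018) and Schmid and Ehmke (2015) report related savings for non-periodic timetables. These studies compute the trade-off for particular instances, and do not bound it in general.

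On the theoretical side, Van Lieshout (2021) proves that deciding whether an evenly spaced timetable exists for a given fleet, the SIMPLE-VC-PESP, is NP-complete. The reduction uses an unbounded frequency and separates one vehicle from two. Van Lieshout and Bouman (2018) estimate the fleet from a line plan without constructing a timetable, and obtain hardness and approximation results when the number of lines per circulation is limited. The choice of offsets for strictly periodic tasks is also studied in processor scheduling (Korst, Aarts, Lenstra, & Wessels, 1991).

In this paper, we determine the worst-case trade-off in the setting of the SIMPLE-VC-PESP, with even spacing relaxed. Let $L$ be the average number of driving vehicles, $S$ the set of terminals, $F$ the largest frequency and $\rho$ the ratio of the largest to the smallest frequency. For any $\eta\in[0,1]$, we construct a timetable that raises the mean wait of each line by at most a fraction $\eta$ and needs at most

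$$L+O\Big(|S|\min\big\{\sqrt F,\ \eta^{-1/4}\log_2(2\rho)\big\}\Big)$$

vehicles. A matching lower bound holds already for $\rho\le2$. In contrast, operating lines separately or in pairs can waste a constant fraction of a vehicle per *line*.

The exponent has a simple explanation. Changing headways by a fraction $\varepsilon$ increases the mean wait by only a fraction $\varepsilon^2$. This freedom lets us chain all lines whose frequencies agree up to a factor $1+\varepsilon$, so that for bounded $\rho$ about $1/\varepsilon$ chains remain per terminal. Their fluctuating demands for vehicles can be made to cancel down to $\sqrt{1/\varepsilon}$. The difficulty is to achieve this at every moment of an arbitrarily long period, with arbitrary trip times.

The main contributions are (1) the construction just described, (2) a lower bound showing that its order is optimal for bounded $\rho$, and for every $\rho$ under even spacing, and (3) a matching hardness result, which settles the additive approximability per terminal of the SIMPLE-VC-PESP up to a constant factor. We also give a weaker upper bound that accounts for transfers.

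Section 2 introduces the model and Section 3 develops two rounding techniques. Section 4 constructs the timetable. Section 5 proves the lower bound and Section 6 the hardness result. Section 7 concludes.

## 2 Periodic Timetables and Vehicle Circulations

### 2.1 Line Plans and Waiting Times

We scale the period to 1. A *line plan* consists of lines $l$, each with two terminals in $S$, an integer frequency $f_l\ge1$ and a trip time $t_l>0$ that includes the minimum turnaround time. Different lines may have the same terminals. Each line has two *directions* $r$, which inherit its frequency and trip time.

**Definition 1.** A *timetable* $\mathbf p$ gives each direction $r$ a nondecreasing sequence of real departure times $(p_{r,k})_{k\in\mathbb Z}$ with $p_{r,k+f_r}=p_{r,k}+1$. Its *headways* are $h_{r,k}=p_{r,k+1}-p_{r,k}$. The timetable is *$\varepsilon$-regular* if $|f_rh_{r,k}-1|\le\varepsilon$ for all $r$ and $k$, and *regular* if it is $0$-regular.

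A passenger who appears at a uniformly random time has mean wait (Osuna & Newell, 1972)

$$\frac12\sum_{k=1}^{f_r}h_{r,k}^2=\frac{1+\eta_r}{2f_r},\qquad\text{where}\quad \eta_r=f_r\sum_{k=1}^{f_r}\Big(h_{r,k}-\frac1{f_r}\Big)^2 .$$

We write $\eta(\mathbf p)$ for the average of $\eta_r$ over all directions. An $\varepsilon$-regular timetable has $\eta_r\le\varepsilon^2$ for every $r$. Our upper bound controls every individual headway, whereas our lower bound assumes only that $\eta(\mathbf p)$ is small.

### 2.2 The Number of Vehicles

A vehicle circulation schedule matches, periodically, the arrivals at each terminal to the departures from that terminal. It needs $L=\sum_rf_rt_r$ vehicles plus the total turnaround time per period. Let $\nu(\mathbf p)$ be the minimum over all schedules. We call $\nu(\mathbf p)-L$ the number of *spare vehicles*.

Let $D_r(t)=\max\{k:p_{r,k}\le t\}$. The *deficit function* of terminal $s$ is the periodic function

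$$G_s(t)=\sum_{r\text{ leaves }s}D_r(t)-\sum_{r\text{ enters }s}D_r(t-t_r)-\text{constant},$$

with the constant chosen so that $G_s$ has mean zero. The next lemma is the classical fleet size formula; see Ceder and Stern (1981) and, for the periodic form, Van Lieshout (2021).

**Lemma 1.** *Every timetable satisfies $\nu(\mathbf p)=L+\sum_{s\in S}\max_tG_s(t)$.*

*Proof.* Under any schedule, the number of idle vehicles at $s$ is $w_s-G_s(t)$ for a constant $w_s$. By integration, $w_s$ is the total turnaround time at $s$, and nonnegativity gives $w_s\ge\max G_s$. To attain equality, start with an empty terminal at a maximizer of $G_s$ and dispatch vehicles first-in-first-out for one period. □

Throughout, $\{y\}$ denotes the fractional part of $y$, $\omega(y)=\exp(2\pi\mathrm iy)$ and $b(y)=\frac12-\{y\}$. We use the standard identities

$$\lfloor y\rfloor=y-\tfrac12+b(y),\qquad \sum_{j=0}^{q-1}b(y-j/q)=b(qy),\qquad b(y)=\sum_{n\ne0}\frac{\omega(ny)}{2\pi\mathrm in}\ \text{ in }L^2. \tag{1}$$

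Implied constants are absolute unless indicated. Running times of our constructions are measured against the number of trips per period, in real arithmetic with exponentials and eigendecompositions available.

## 3 Rounding Techniques

### 3.1 Rounding in Time Windows

Let the period be partitioned into intervals, called *windows*. We need a bound in the spirit of Spencer (1985) that does not deteriorate with the number of windows. The proof adapts the multiplicative-weights walk of Levy, Ramadas, and Rothvoss (2017). Each window is charged only for the progress of its own variables, and the windows are combined by the counting argument of Beck and Fiala (1981).

**Lemma 2.** *Let $K,\Delta\ge1$. Let $g_v$, $v\in V$, be finitely many functions with $|g_v|\le1$ and total variation at most $K$ on each window. Suppose that each $v$ belongs to at most $\Delta$ windows, that $g_v$ vanishes outside them, and that at most $K$ indices belong to each window. Then there are signs $x_v\in\{-1,1\}$ such that $|\sum_vx_vg_v(t)|=O_\Delta(\sqrt K)$ for all $t$.*

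*Proof.* We may assume that $K$ is a power of two.

*Reduction to finitely many rows.* Fix a window, and let $g(t)$ be the vector of the functions belonging to it. Let $\operatorname{var}(t)\le K^2$ be the sum of their variations from the start of the window to $t$. At level $i=0,\dots,\log_2K$, group the times by the value of $\lfloor2^i\operatorname{var}(t)/K\rfloor$, and choose a representative in each group. These partitions are nested.

The *rows* of level 0 are the vectors $g(t)$ at the representatives. The rows of level $i\ge1$ are the differences of $g$ between the representative of a group and that of its parent. Every $g(t)$ is then a sum of one row per level and a vector of $\ell_1$-norm at most 1. We also include the negatives of all rows. Level $i$ has at most $4K2^i$ rows $a$, each with $\|a\|_\infty\le2$ and $\|a\|_1\le2K2^{-i}$.

For a power of two $n\le K$, put $\lambda=(K2^i/n)^{1/8}\ge1$. Level $i$ has at most $4n\lambda^8$ rows. The restriction of one of them to at most $n$ coordinates has Euclidean norm at most

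$$2\sqrt{\min\{n,K2^{-i}\}}\le2\sqrt K\,\lambda^{-2}. \tag{2}$$

*The walk.* We move $x$ from $0$ to a vertex of $[-1,1]^V$. A variable is *live* while $|x_v|<1$. A window $W$ is *active* if it has $n_W>4\Delta$ live variables. It is then in *phase* $n$, the power of two with $n/2<n_W\le n$.

When a phase of $W$ starts, at a point $x^0$, restrict its rows to its live variables and divide them by the right-hand side of (2). This gives vectors $\hat a$ of norm at most 1, each with its parameter $\lambda_a$. A subscript $W$ denotes restriction to these variables. Set $\delta=1/(8\Delta)$ and $B=4/\delta$, and define the weights

$$w_a=\exp\Big(\lambda_a\langle\hat a,x-x^0\rangle-\lambda_a^2(1+BE/n)\Big),\qquad E=\|x_W\|^2-\|x_W^0\|^2\le n .$$

The values $\lambda^8$ of the levels are distinct powers of two. So initially $\sum_aw_a\le C_1n$ for an absolute constant $C_1\ge1$.

A step $z$ is supported on the live variables. For each active window we require:

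1. $\langle x_W,z_W\rangle=0$ and $\sum_aw_a\lambda_a\langle\hat a,z\rangle=0$.
2. $\langle\hat a,z\rangle=0$ whenever $w_a\ge C_1/\delta$.
3. $z_W$ is orthogonal to the eigenvectors of $H=\sum_aw_a\lambda_a^2\hat a\hat a^\top$ with eigenvalue above $h/(\delta n)$, where $h=\sum_aw_a\lambda_a^2\ge\operatorname{tr}H$.

As long as $\sum_aw_a\le C_1n$, these are at most $2+2\delta n<n_W/\Delta$ equations. Summed over the windows, there are fewer equations than live variables, so a nonzero solution exists. Choose its sign so that $\langle x,z\rangle\ge0$. Take it as long as possible subject to $\|z\|\le1/(2BK)$ and $x+z\in[-1,1]^V$. Each step fixes a variable or increases $\|x\|^2$ by at least $(2BK)^{-2}$, so the walk ends after $O_\Delta(|V|K^2)$ steps.

*The error.* A step multiplies $w_a$ by $e^{p-q}$, where $p=\lambda_a\langle\hat a,z\rangle\le1$ and $q=B\lambda_a^2\|z_W\|^2/n\le1/4$. In this range $e^{p-q}\le1+p+2p^2-q/2$. By conditions 1 and 3, the total weight of the window grows by at most

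$$\frac{2h\|z_W\|^2}{\delta n}-\frac{Bh\|z_W\|^2}{2n}=0 .$$

The bound $\sum_aw_a\le C_1n$ therefore persists. By condition 2, no weight ever exceeds $eC_1/\delta$. Hence $\langle\hat a,x-x^0\rangle=O_\Delta(\lambda_a)$ throughout the phase.

It follows that, for a row $a$ of level $i$, the value $\langle a,x\rangle$ changes in phase $n$ by $O_\Delta\big(\sqrt K\,2^{-i/8}(n/K)^{1/8}\big)$. The sum over all levels and phases is $O_\Delta(\sqrt K)$. Once the window is inactive, $\langle g(t),x\rangle$ changes by at most $8\Delta$ more. □

Repeated halving, as in Lovász, Spencer, and Vesztergombi (1986), extends the lemma to variables with many values.

**Lemma 3.** *Let $K,\Delta\ge1$ and let $|\Omega|$ be a power of two. For $v\in V$ and $U\in\Omega$, let $X_v(U;t)$ be bounded by $\Delta$ in absolute value and have variation at most $\Delta K$ on each window. Suppose that each $v$ belongs to at most $\Delta$ windows, outside which all $X_v(U;\cdot)$ vanish, and that at most $\Delta K$ indices belong to each window. Then there are $U_v\in\Omega$ such that, for all $t$,*

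$$\Big|\sum_vX_v(U_v;t)-\sum_v\frac1{|\Omega|}\sum_{U\in\Omega}X_v(U;t)\Big|=O_\Delta(\sqrt K).$$

*Proof.* Suppose that every $v$ has $2q$ values left. Pair them, and apply Lemma 2 with parameter $\Delta Kq$ to the functions $(X_v(U;\cdot)-X_v(U';\cdot))/(2\Delta)$ of the pairs. From each pair, keep the value indicated by its sign. The sum of the averages over the remaining values changes by $O_\Delta(\sqrt{Kq}/q)$. Now sum over $q=|\Omega|/2,\dots,2,1$. □

Both proofs run in polynomial time on the piecewise linear functions to which we apply them.

### 3.2 Placing Slips

A line can take over all vehicles of a line whose frequency is one lower, provided that it gains one departure somewhere in the period. We call this a *slip*. A slip of duration $1/m$ is described by the ramp

$$\beta(u)=\min\{mu,1\}\quad\text{for }0\le u\le1,\qquad\beta(u+1)=\beta(u)+1 .$$

The next lemma spreads slips evenly both before and after arbitrary delays. It is an approximate, many-class relative of the theorem of Hall (1952) on differences of permutations. The proof uses the familiar alternating-cycle coloring of two matchings.

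**Lemma 4.** *Let $m\ge2$ be a power of two, and let $\sigma_{c,i}$ be real numbers for $0\le c<K$ and $1\le i\le m$. In polynomial time, one can find for every $c$ an ordering $u_{c,1},\dots,u_{c,m}$ of $0,\frac1m,\dots,\frac{m-1}m$ such that*

$$\sum_{c,i}\beta(t-\sigma_{c,i}-u_{c,i})-Kmt \tag{3}$$

*stays within 4 of a constant. Modulo 1, every interval of length $1/m$ then contains at most $2K+8$ of the points $\sigma_{c,i}+u_{c,i}$.*

*Proof.* We proceed in stages $q=m,m/2,\dots,1$. At stage $q$, every $u_{c,i}\in\frac1m\mathbb Z$ is specified modulo $1/q$, and for every $c$ each of the $m/q$ residues occurs exactly $q$ times. This is trivial at stage $m$ and gives the orderings at stage 1. Put

$$B_q(t)=\frac1q\sum_{c,i}b\big(q(t-\sigma_{c,i}-u_{c,i})\big).$$

To pass from stage $2q$ to stage $q$, split the indices with the same $c$ and the same residue into *pairs*. The members of a pair receive the two different lifts of their residue.

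By (1), the contribution of one index to $B_q-B_{2q}$ is a square wave of amplitude $1/(4q)$ that changes sign under a shift by $1/(2q)$. The two lifts give opposite waves. It suffices to consider $t\in[0,1/(2q))$. There the wave equals $\xi\operatorname{sgn}(t-a)/(4q)$, where $\operatorname{sgn}(0)=1$, the point $a$ is $\sigma_{c,i}+u_{c,i}$ modulo $1/(2q)$, and $\xi=\pm1$ encodes the lift. The only restriction is that the product of the two signs in each pair is prescribed.

Sort all indices by $a$, and form *couples* from the first two, the next two, and so on. Pairs and couples form disjoint alternating cycles. In each cycle, choose signs that respect all pairs and are opposite within every couple, except possibly one. Reversing all signs of a cycle is allowed, so the couples with equal signs can be made to alternate in sign along the sorted order.

Every prefix sum of the signs is now at most 3 in absolute value, and their total is at most 2 in absolute value. Hence $|\sum\xi\operatorname{sgn}(t-a)|\le8$. This gives $|B_q-B_{2q}|\le2/q$, and so $|B_1-B_m|\le4$.

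Up to a constant, $\beta(u)$ equals $u+m\int_0^{1/m}b(u-y)\,dy$. So, up to a constant, (3) is the moving average of $B_1$ over length $1/m$. The same moving average of $B_m$ is zero, which proves the first claim. For the second, each point in $[a,a+1/m]$ contributes 1 to the growth of the sum of ramps over $[a,a+2/m]$, and this growth is at most $2K+8$. □

## 4 Timetables with Few Spare Vehicles

### 4.1 Contracting Lines with Equal Frequencies

For each frequency $f$, consider the connected components of the graph formed by the lines of frequency $f$. The directions in a component admit an Euler tour. We call this tour a *loop*, its starting terminal its *root*, and its total trip time $\tau$ its *duration*.

Given departure times for the loop, with counting function $D$, let each direction on the tour depart exactly when its predecessor arrives. All contributions to the deficit functions then cancel, except for

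$$N(t)-f\tau,\qquad\text{where } N(t)=D(t)-D(t-\tau),$$

at the root. Loops with the same root have distinct frequencies, and different roots can be treated independently.

### 4.2 Chaining Loops with Similar Frequencies

**Lemma 5.** *Let $K\le P$ be powers of two, with $K=P$ or $K\ge4$. Any loops with distinct frequencies in $[P,2P)$ can be timetabled so that $|\sum(N(t)-f\tau)|=O(\sqrt K)$ for all $t$, where the sum is over the loops. The timetable is regular if $K=P$, and $(6/K)$-regular otherwise.*

*Proof.* Let $\Omega=\{0,\frac1K,\dots,\frac{K-1}K\}$. If $K=P$, give each loop the counting function $\lfloor ft+U\rfloor$, with its own $U\in\Omega$. Then $N(t)-f\tau=b(ft+U)-b(f(t-\tau)+U)$. This function is bounded by 1 and has variation at most $4K$. By (1), its average over $U$ is at most $1/K$ in absolute value. There are at most $K$ loops, so Lemma 3 with a single window proves the claim.

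Now let $m=P/K\ge2$. By adding loops of duration zero, we may assume that every frequency in $[P,2P)$ occurs. For $0\le c<K$ and $0\le i<m$, let loop $(c,i)$ be the one with frequency $(K+c)m+i$, and let $\tau_{c,i}$ be its duration. Put $\sigma_{c,i}=\sum_{j<i}\tau_{c,j}$ for $0\le i\le m$, and take the $u_{c,i}$ from Lemma 4. The windows are the intervals $[v/m,(v+1)/m)$, with $v$ taken modulo $m$.

*The timetable.* Let $U_{c,v}\in\Omega$ be values to be chosen later, and let $\Lambda(y)=2\operatorname{dist}(y,\mathbb Z)$. Define

$$\theta_c\Big(\frac{v+x}m\Big)=\Lambda\big(U_{c,v}+x\{U_{c,v+1}-U_{c,v}\}\big),\qquad0\le x\le1 .$$

This is a continuous periodic function with values in $[0,1]$ and slopes of absolute value at most $2m$. For $0\le i\le m$, set

$$\psi_{c,i}(u)=(K+c)mu+\theta_c(u)+\sum_{j=1}^i\beta(u-u_{c,j}).$$

Loop $(c,i)$ receives the counting function $\lfloor\psi_{c,i}(t-\sigma_{c,i})\rfloor$.

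The function $\psi_{c,i}$ grows per period by the frequency $f$ of the loop. At most one of its ramps rises at any time. Its slope is therefore within $3m$ of $f$ and at least $(K-2)m$. On a headway of length $h$ the mean slope is $1/h$, so $|fh-1|\le3/(K-2)\le6/K$.

*The number of driving vehicles.* Fix $c$ and omit it from the notation. Regrouping terms gives

$$\sum_{i=0}^{m-1}N_i(t)=\lfloor\psi_0(t)\rfloor-\lfloor\psi_m(t-\sigma_m)\rfloor+\sum_{i=1}^m\Big(\lfloor\psi_i(t-\sigma_i)\rfloor-\lfloor\psi_{i-1}(t-\sigma_i)\rfloor\Big).$$

The $m$ ramps in $\psi_m(u)$ add up to $mu$ plus a constant. By (1), the right-hand side is thus a constant, plus $\sum_i\beta(t-\sigma_i-u_i)-mt$, plus

$$\begin{aligned}R_c(t)={}&\Big[\theta(t)-\tfrac12+b(\psi_0(t))\Big]-\Big[\theta(t-\sigma_m)-\tfrac12+b(\psi_m(t-\sigma_m))\Big]\\&+\sum_{i=1}^m\Big[b(\psi_i(t-\sigma_i))-b(\psi_{i-1}(t-\sigma_i))\Big].\end{aligned}$$

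Summed over $c$, the ramp terms give (3), which is within 4 of a constant. As $\sum(N-f\tau)$ has mean zero, it remains to achieve $|\sum_cR_c|=O(\sqrt K)$.

*Splitting into local terms.* The $i$th bracket in the last sum vanishes unless $t-\sigma_i$ lies in the window starting at $u_i$, since elsewhere $\psi_i-\psi_{i-1}$ is an integer. Split the first two brackets according to the windows containing $t$ and $t-\sigma_m$, respectively. This yields $R_c=\sum_vY_{c,v}$, where $Y_{c,v}$ depends only on $U_{c,v}$ and $U_{c,v+1}$.

Each $Y_{c,v}$ is a sum of three pieces. Every piece is bounded by 1, has variation $O(K)$, and is supported on an interval of length $1/m$ that does not depend on the values $U$. Every window meets $O(K)$ of these intervals. For pieces of the third kind, this is the last statement of Lemma 4.

Suppose that the $U_{c,v}$ are independent and uniform on $\Omega$. Conditional on $\{U_{c,v+1}-U_{c,v}\}$, the argument of $\Lambda$ is uniform on $K$ equally spaced points modulo 1. The periodic functions $\Lambda-\frac12$ and $b(y+\Lambda)$, for any fixed $y$, have mean zero and variation $O(1)$. Their averages over such points are thus $O(1/K)$. So every piece has expectation $O(1/K)$ at every $t$, and $\sum_{c,v}\mathbb E\,Y_{c,v}(t)=O(1)$.

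*Fixing the values.* As $m$ is even, each $Y_{c,v}$ depends on one value with even index and one with odd index. First apply Lemma 3 to the functions $\mathbb E[Y_{c,v-1}+Y_{c,v}\mid U_{c,v}]$ for even $v$, which fixes the even values. Then apply it to $Y_{c,v-1}+Y_{c,v}$ for odd $v$. In both applications $\Delta$ is an absolute constant, so each changes the conditional expectation of $\sum_cR_c(t)$ by $O(\sqrt K)$. □

### 4.3 The Entire Network

**Theorem 6.** *Consider any line plan with largest frequency $F$ and frequency ratio $\rho$, and let $\varepsilon\in[0,1]$. In polynomial time, one can construct an $\varepsilon$-regular timetable $\mathbf p$ with*

$$\nu(\mathbf p)\le L+O\Big(|S|\min\big\{\sqrt F,\ \varepsilon^{-1/2}\log_2(2\rho)\big\}\Big),$$

*where the minimum is $\sqrt F$ if $\varepsilon=0$. The mean wait of every direction exceeds that of a regular timetable by at most a fraction $\varepsilon^2$.*

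*Proof.* Let $K_\varepsilon$ be the smallest power of two that is at least $6/\varepsilon$, with $K_0=\infty$. At each root, divide the loops among the frequency ranges $[P,2P)$ for $P=1,2,4,\dots$. Apply Lemma 5 with $K=\min\{P,K_\varepsilon\}$ to each nonempty range. There are at most $2+\log_2\rho$ such ranges, and their values $\sqrt P$ sum to $O(\sqrt F)$. This bounds $\max G_s$ at every terminal, and Lemma 1 completes the proof. □

The theorem also gives a guarantee for journeys with transfers. Suppose that each direction passes its intermediate stops at fixed times after leaving its terminal. Passengers appear at uniformly random times and follow fixed routes that use at most $k$ lines, none of them twice. They board the first available departure, after a fixed minimum transfer time where applicable. In line planning, the wait for line $l$ is commonly estimated by half a headway, $1/(2f_l)$.

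**Corollary 7.** *For every $\eta\in(0,1]$ and any nonnegative weights on the boardings of these routes, some timetable has total weighted mean waiting time, transfers included, at most $1+\eta$ times the half-headway estimate, and needs at most $L+O(k\eta^{-5/4}|S|\log_2(2\rho))$ vehicles.*

*Proof.* Assign the lines independently and uniformly to $M=\lceil8k/\eta\rceil$ groups. Apply Theorem 6 with $\varepsilon^2=\eta/2$ to each group, and shift the timetables of the groups by independent uniform amounts. Operating the groups separately gives the bound on the fleet.

Consider a boarding of line $l$. With probability at least $1-k/M$, no earlier line of the route is in the group of $l$. The time at which the passenger is ready is then independent of the shift of that group, so the expected wait is at most $(1+\eta/2)/(2f_l)$. Otherwise, the wait is at most $2/f_l$. Overall, the expected wait is at most $(1+\eta)/(2f_l)$. Some outcome has a weighted total no larger than its expectation. □

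## 5 A Matching Lower Bound

A bound on the fleet limits the deficit function only from above. To obtain two-sided information, we use a nonnegative kernel. For an integer $P\ge2$, let $J$ be the Jackson kernel, the multiple of $(\sin(\lceil P/4\rceil\pi y)/\sin(\pi y))^4$ with integral 1. Integrals in $y$ are over $[-\frac12,\frac12]$. The kernel is an even trigonometric polynomial of degree less than $P/2$, and $\int|y|J(y)\,dy=O(1/P)$. Consequently, there is an absolute integer constant $R\ge20$ such that, for all $d\ge1$ and $P=Rd$, its Fourier coefficients satisfy

$$\tfrac12\le\hat J(n)\le1\qquad\text{for }|n|\le10d. \tag{4}$$

For any periodic function $G\le w$ and any integer $n\ge1$, the triangle inequality applied to $(w-G)J\ge0$ gives

$$\Big|\int G(t-y)J(y)\,\omega(nPy)\,dy\Big|\le w-\int G(t-y)J(y)\,dy. \tag{5}$$

**Theorem 8.** *There is an absolute constant $c_1>0$ with the following property. For all $F\ge1$ and $\eta\in[0,1]$, there is a line plan with two terminals, frequencies at most $F$ and $\rho\le2$, in which every timetable with $\eta(\mathbf p)\le\eta$ satisfies*

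$$\nu(\mathbf p)\ge L+c_1|S|\min\{\sqrt F,\eta^{-1/4}\}.$$

*Proof.* Let $c_0>0$ be a sufficiently small absolute constant, and let $d$ be the largest integer with $(R+1)d\le F$ and $d^2\eta\le c_0$. If $d=0$, the minimum in the theorem is bounded by a constant. One line with frequency 1 and trip time $1/4$ then suffices, as it has $L=1/2$.

Otherwise, put $P=Rd$ and $\tau=1/(2P)$. Join the two terminals by $d$ lines with frequencies $f_j=P+j$, for $j=1,\dots,d$, and trip time $\tau/2$. Consider a timetable with $\eta(\mathbf p)\le\eta$ and $w$ spare vehicles. Let $j$ index the directions leaving the first terminal, so that $\sum_j\eta_j\le2d\eta$. By Lemma 1,

$$G(t):=G_1(t)+G_2(t-\tau/2)=\sum_j\big(D_j(t)-D_j(t-\tau)-f_j\tau\big)\le w.$$

We show that $w\ge\sqrt d/40$.

*Comparison with regular departures.* Let $p_j(x)$ interpolate the departure times $k\mapsto p_{j,k}$ linearly. Let $\varphi_j(t)=\max\{x:p_j(x)\le t\}$, so that $D_j=\lfloor\varphi_j\rfloor$. As functions of $t$, the counts $D_j(t-y)$ and $\lfloor\varphi_j(t)-f_jy\rfloor$ first reach level $k$ at $p_j(k)+y$ and $p_j(k+f_jy)$, respectively. Therefore

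$$\begin{aligned}\int_0^1\big|D_j(t-y)-\lfloor\varphi_j(t)-f_jy\rfloor\big|\,dt&=\sum_{k=1}^{f_j}\Big|\int_0^{f_jy}\Big(p_j'(k+x)-\frac1{f_j}\Big)dx\Big|\\&\le f_j|y|\sum_{k=1}^{f_j}\Big|h_{j,k}-\frac1{f_j}\Big|\le f_j|y|\sqrt{\eta_j}.\end{aligned} \tag{6}$$

Define

$$G^t(y)=\sum_j\Big(b\big(\varphi_j(t)-f_jy\big)-b\big(\varphi_j(t)-f_j(y+\tau)\big)\Big)$$

and $E(t)=\int|G(t-y)-G^t(y)|J(y)\,dy$. Applying (6) with $y$ and with $y+\tau$ gives $\|E\|_1=O(\sum_j\sqrt{\eta_j})=O(d\sqrt\eta)$.

The Fourier series in (1) and the degree of $J$ imply that $\int G^tJ=0$ and

$$\int G^t(y)J(y)\,\omega(Py)\,dy=\sum_j\alpha_j\,\omega(\varphi_j(t)),\qquad\alpha_j=\hat J(j)\,\frac{1-\omega(-f_j\tau)}{2\pi\mathrm i}.$$

As $f_j\tau\in[\frac12,\frac34]$, inequality (4) gives $\frac1{10}\le|\alpha_j|\le1$. Now (5) with $n=1$ yields

$$\Big|\sum_j\alpha_j\,\omega(\varphi_j(t))\Big|\le w+2E(t). \tag{7}$$

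*Removing short headways.* Call a headway of direction $j$ *short* if it is less than $1/(2f_j)$. The short headways have total length at most $\sum_k|h_{j,k}-1/f_j|\le\sqrt{\eta_j}$. Let $z_j(t)$ equal 1 on short headways and $\omega(\varphi_j(t))$ elsewhere. This function is continuous and has modulus 1.

Put $Z=\sum_j\alpha_jz_j$. By (7), we have $|Z|\le w+E_1$ for a function $E_1\ge0$ with $\|E_1\|_1=O(d\sqrt\eta)$. Since also $|Z|\le d$,

$$\|Z\|_2^2\le w\|Z\|_2+d\|E_1\|_1=w\|Z\|_2+O(\sqrt{c_0}\,d). \tag{8}$$

*The lines cannot cancel.* On a headway of length $h$, the derivative of $z_j(t)\omega(-f_jt)$ has modulus $2\pi f_j$ if the headway is short, and $2\pi|1/h-f_j|$ otherwise. In both cases, its squared modulus has integral at most $8\pi^2f_j(1-f_jh)^2$ over the headway. By Parseval's identity,

$$\kappa_j:=\sum_n(n-f_j)^2|\hat z_j(n)|^2\le2f_j^2\eta_j,\qquad\text{and so}\qquad\sum_j\kappa_j=O(d^3\eta)=O(c_0d).$$

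Let $Z_0(t)=\sum_j\alpha_j\hat z_j(f_j)\,\omega(f_jt)$. As $|\hat z_j(f_j)|^2\ge1-\kappa_j$, we have $\|Z_0\|_2^2\ge(d-\sum_j\kappa_j)/100$. The $f_j$ are distinct integers, so the Cauchy–Schwarz inequality gives

$$\|Z-Z_0\|_2^2=\sum_n\Big|\sum_{j:f_j\ne n}\alpha_j\hat z_j(n)\Big|^2\le\frac{\pi^2}3\sum_j\kappa_j .$$

For small $c_0$, it follows that $\|Z\|_2\ge\sqrt d/20$ and that the last term of (8) is at most $\|Z\|_2^2/2$. Hence $w\ge\|Z\|_2/2\ge\sqrt d/40$. □

The bound extends to any even number of terminals. Take disjoint copies of the line plan for $\min\{2\eta,1\}$. By Markov's inequality, the theorem applies to at least half of the copies if $\eta\le1/2$, and for larger $\eta$ each copy is the single line above. Together with Theorem 6, this proves the law stated in the abstract.

## 6 Complexity

Theorem 8 leaves open whether an algorithm could do better on line plans that admit an efficient timetable. For regular timetables, we show that it cannot, beyond a constant factor, unless P = NP.

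We use the following result of Feige, Halldórsson, Kortsarz, and Srinivasan (2002). For some $\zeta>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs (YES-instances) from 5-regular graphs in which every 3-coloring leaves at least a fraction $\zeta$ of the edges monochromatic (NO-instances).

Given a 5-regular graph $(V,E)$, the *base plan* has terminals $v,v'$ for every vertex and $e,e'$ for every edge. It has three types of lines:

- For each vertex $v$, a line $(v,v')$ with frequency 5 and trip time $1/12$.
- For each edge $e$, a line $(e,e')$ with frequency 1 and trip time $1/6$.
- For the $i$th edge $e$ at $v$, where $i=0,\dots,4$, a line $(v,e)$ with frequency 1 and trip time $1/12+i/5$.

For a regular timetable of the base plan, let $Q_s=\sum_{n=1}^{10}|\hat G_s(n)|^2$. Summing over the events at $s$ in one period, we have

$$2\pi\mathrm in\,\hat G_s(n)=\sum_{\text{departures }t}\omega(-nt)-\sum_{\text{arrivals }t}\omega(-nt). \tag{9}$$

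No terminal has more than ten departures per period, so $Q_s\le17$.

**Lemma 9.** *For a YES-instance, the base plan has a regular timetable without spare vehicles. For a NO-instance, every regular timetable of the base plan satisfies $\sum_sQ_s\ge\gamma|S|$, where $\gamma>0$ is an absolute constant.*

*Proof.* Take a proper coloring with colors $x_v\in\{0,\frac13,\frac23\}$. Let line $(v,e)$ leave $e$ at $x_v$. The five arrivals at $v$ of such lines are evenly spaced, and we use them as the departures of $(v,v')$. After turning at once at $v'$, these vehicles are back at the times $x_v+\frac14+\frac15\mathbb Z$. Let the $i$th line $(v,e)$ leave $v$ at $x_v+\frac14-\frac i5$, so that it reaches $e$ at $x_v+\frac13$. Finally, let $(e,e')$ leave $e$ at the color used by neither end of $e$, and turn at once at $e'$. Arrivals and departures now coincide at every terminal.

For the second claim, consider any regular timetable. Let $z_v\in\mathbb R/\mathbb Z$ be five times a departure time of $(v,v')$ from $v$. For an edge $e=uv$, let $Q(e)$ be the sum of $Q_s$ over $s\in\{e,e',u,u',v,v'\}$. We first show that

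$$Q(e)=0\quad\text{implies}\quad z_u-z_v=\pm\tfrac13 . \tag{10}$$

By (9) and Newton's identities, the arrival and departure times at each of these six terminals agree as multisets modulo 1. In particular, line $(v,v')$ returns to $v$ exactly $1/6$ after leaving. Since $1/6\notin\frac15\mathbb Z$, none of its arrivals at $v$ coincides with one of its own departures. Its departures must therefore coincide with the arrivals of the five other lines at $v$, and its arrivals with their departures.

Now multiply all times by five and work modulo 1. Line $(v,e)$ leaves $e$ at $z_v-\frac5{12}$ and arrives at $e$ a time $\frac53$ later. The same holds with $u$ in place of $v$, and $(e,e')$ also returns $\frac53$ after leaving. So the multiset of the three departures at $e$ is invariant under adding $\frac23$. It is thus a coset of $\frac13\mathbb Z/\mathbb Z$, which proves (10).

The quantity $Q(e)$ is a continuous function of boundedly many departure times modulo 1. Up to renaming, only finitely many such functions occur over all graphs. By compactness, there is an absolute $\gamma_0>0$ such that $Q(e)<\gamma_0$ forces $z_u-z_v$ to lie within $\zeta/6$ of $\pm\frac13$.

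Give $v$ the color $\lfloor3\{z_v+\xi\}\rfloor$, with $\xi$ uniform on $[0,1)$. An edge with $Q(e)<\gamma_0$ is monochromatic with probability at most $\zeta/2$. In a NO-instance, at least $\zeta|E|/2$ edges must therefore have $Q(e)\ge\gamma_0$. Each terminal is counted for at most five edges, and $|S|\le3|E|$. Hence $\gamma=\gamma_0\zeta/30$ suffices. □

To enlarge the gap, we superimpose copies of the base plan that run at slightly different speeds.

**Theorem 10.** *There is an absolute constant $c_2>0$ such that, for every fixed $F\ge5$, it is NP-hard to distinguish the following cases for a line plan with frequencies at most $F$ and $\rho\le6$:*

*(i) some regular timetable needs exactly $L$ vehicles;*

*(ii) every regular timetable needs at least $L+c_2|S|\sqrt F$ vehicles.*

*Proof.* Let $d=\lfloor F/(5R+5)\rfloor$. Assume first that $d\ge1$, and put $P=Rd$. Place $d$ copies of the base plan on the same terminals. In copy $j$, multiply all frequencies by $M_j=P+j$ and divide all trip times by $M_j$. A regular timetable of the new plan corresponds to $d$ regular timetables of the base plan, with deficit functions $G_{s,j}$ and values $Q_{s,j}$, and

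$$G_s(t)=\sum_{j=1}^dG_{s,j}(M_jt).$$

For a YES-instance, all $G_{s,j}$ can be made zero, which gives (i).

For a NO-instance, let $w_s=\max G_s$ and apply (5) to $G_s$ with $1\le n\le10$. The integral on the right vanishes. As $R\ge20$, the only multiple of $M_j$ at distance less than $P/2$ from $nP$ is $nM_j$. Hence

$$\Big|\sum_j\hat G_{s,j}(n)\,\hat J(nj)\,\omega(nM_jt)\Big|\le w_s\qquad\text{for all }t.$$

Parseval's identity and (4), summed over $n$, give $\sum_jQ_{s,j}\le40w_s^2$. Since also $\sum_jQ_{s,j}\le17d$, we obtain $w_s\ge\sum_jQ_{s,j}/\sqrt{680d}$. By Lemmas 1 and 9,

$$\nu(\mathbf p)-L=\sum_sw_s\ge\gamma|S|\sqrt{d/680},$$

which gives (ii).

If $d=0$, then $F$ is bounded by an absolute constant and we use the base plan itself. As $w_s-G_s$ is nonnegative with mean $w_s$, we have $|\hat G_s(n)|\le w_s$. So $Q_s\le10w_s^2$, and the same computation applies with a single copy. □

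## 7 Conclusion and Future Research

We determined, up to constant factors, the worst-case number of vehicles that short waiting times at the origin can cost when trip times are fixed and frequencies are comparable. Even spacing costs order $\sqrt F$ spare vehicles per terminal, and improving on this order is NP-hard even for line plans that need none. Accepting a fraction $\eta$ of additional waiting caps the cost at order $\eta^{-1/4}$, regardless of the number of lines, their trip times and the length of the period. The results describe orders of growth. We did not optimize the constants, which are too large for direct use in planning.

Several questions remain. We do not know the exact dependence on $\rho$ when $\eta>0$, or whether Theorem 10 has a counterpart of order $\eta^{-1/4}$ for irregular timetables. We have not shown that the exponent in Corollary 7 is optimal. Finally, our timetables ignore safety constraints and may use very long circulations. It would be valuable to know how the trade-off changes when either is restricted.
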